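# Stein's Unbiased Risk Estimate Tunes the Lasso for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an oracle inequality for the Lasso when its penalty is chosen by minimizing Stein's unbiased risk estimate (SURE, equivalently $C_p$ or AIC) over the whole regularization path. For Gaussian noise and an arbitrary design with $p$ columns, the selected fit has at most $1+\varepsilon$ times the loss of the best fit on the path, plus a remainder of order $\sigma^2\log^2p$, up to iterated logarithms. Earlier remainders grow like the square root of the sample size. We show that our remainder is optimal up to iterated logarithms, and we extend the upper bound to generalized cross-validation. The error of SURE is driven by the degrees of freedom, and the proof uses the fact that a sparse fit cannot have many degrees of freedom without having a large loss.

## 1 Introduction

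One of the standard ways to tune the Lasso is to compute its path and minimize
$$
\text{residual sum of squares}+2\sigma^2\times\text{number of nonzero coefficients}.
$$
Up to a constant, this is Stein's unbiased risk estimate [Ste81, EHJT04, ZHT07, TT12]. It is unbiased at each *fixed* penalty. That does not show that its minimizer is a good choice, since the search may find a penalty at which the estimate happens to be far too low.

For linear smoothers this issue is well understood [Li86, Kne94, TR19, CAD21]. For the Lasso, the known guarantees have large remainders. With $n$ observations and loss measured by total squared error, they are as follows.

- For the identity design, Donoho and Johnstone [DJ95] obtained a remainder of order $\sigma^2\sqrt n\log^{5/2}n$. They found SURE unreliable for very sparse signals, and their method abandons it in that case.
- For selection among $m$ Lipschitz estimators, Bellec and Zhang [BZ21] obtained a remainder of order $\sigma^2\sqrt{mn}$, with an improvement if every candidate has few degrees of freedom. They also showed that $\sqrt n$ is unavoidable for general Lipschitz estimators.

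In many uses of the Lasso the best achievable loss is far below $\sigma^2\sqrt n$. It is of order $s\log(ep/s)$ in $s$-sparse regression, and $n^{1/3}$ in one-dimensional total variation denoising. Moreover, the path can have exponentially many pieces [MY12], and the criterion jumps between them. To our knowledge, it has remained open whether SURE finds a good penalty in these situations.

We show that it does, with no condition on the design and without assuming that the linear model is correct. Theorem 3.2 says that, for fixed $\varepsilon>0$,
$$
\text{loss of the selected fit}\le(1+\varepsilon)\times\text{smallest loss on the path}+O\big(\sigma^2\log^2p\,(\log\log p)^2\big),
$$
as long as the signal-to-noise ratio is at most exponential in $p$. Theorem 3.4 shows that the power of $\log p$ cannot be reduced.

The explanation is as follows. Take $\sigma=1$. At a fit with loss $L$ and $d$ nonzero coefficients, the error of SURE is roughly $\sqrt{L+d}$, apart from a term shared by all penalties. This would be harmful if $d$ could be huge while $L$ stayed small. However, Stein's identity forces the error vector of the fit to have inner product about $d$ with the noise, and no $d$ columns capture more than about $d\log p$ of the noise's energy. Hence $L\gtrsim d/\log p$. So SURE makes large errors only at fits whose loss is larger still.

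**Additional related work.** Tibshirani and Rosset [TR19] named the bias of the minimized criterion *excess optimism*, and bounded it for linear shrinkage and subset regression. We bound it for the Lasso. Consistency of SURE for the Lasso, up to an error $o(n)$, is known for i.i.d. Gaussian designs with $p$ proportional to $n$ [BEM13, MM21]. Other selection and aggregation rules have oracle inequalities for arbitrary designs [BGH14, Bel16], but these charge each competitor an additional term of order $\sigma^2d\log p$.

Muthukumar et al. [MVSS20] and Chatterji and Long [CL22] derived risk lower bounds for sparse interpolators by limiting, uniformly over supports, how much noise a few columns can fit. Lemma 4.6 applies that technique to fits that do not interpolate. Chetverikov, Liao and Chernozhukov [CLC21] used Stein's identity to bound the expected sparsity of the Lasso by $\log p$ times its prediction error, for well-conditioned random designs. Our sparsity bound is a version of theirs that holds along the whole path and for all designs.

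## 2 Preliminaries

We observe $y=\mu+\xi$, where $\mu\in\mathbb R^n$ is arbitrary and $\xi\sim\mathcal N(0,\sigma^2I)$. The design $X\in\mathbb R^{n\times p}$ is fixed and arbitrary. For $\lambda\ge0$, let $\hat\theta_\lambda$ minimize
$$
\tfrac12\|y-X\theta\|^2+\lambda\|\theta\|_1 .
$$
If there are several minimizers, take one with the fewest nonzero coordinates. Let $d_\lambda$ be its number of nonzero coordinates, and put
$$
\hat\mu_\lambda=X\hat\theta_\lambda,\qquad L(\lambda)=\|\hat\mu_\lambda-\mu\|^2,\qquad L^\star=\inf_{\lambda\ge0}L(\lambda).
$$
The two criteria that we study are
$$
\mathsf{SURE}(\lambda)=\|y-\hat\mu_\lambda\|^2+2\sigma^2d_\lambda-n\sigma^2,\qquad
\mathsf{GCV}(\lambda)=\frac{\|y-\hat\mu_\lambda\|^2}{(1-d_\lambda/n)^2}.
$$
Let $\hat\lambda$ be any measurable minimizer of $\mathsf{SURE}$ over $[0,\infty)$. Appendix A shows that the minimum is attained.

For $\delta,\varepsilon\in(0,1]$, define
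$$
B=\log\Big(e+\frac{\|\mu\|}{\sigma}\Big),\qquad h_\delta=\log\frac{30pB}{\delta},\qquad \Psi(h,\varepsilon)=\frac{h^2\log^2(h/\varepsilon)}{\varepsilon}.
$$
The signal enters $h_\delta$ only through a double logarithm. In particular, $h_\delta=O(\log(2p/\delta))$ whenever $\|\mu\|\le\sigma e^{p}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[p]=\{1,\dots,p\}$. For $A\subseteq[p]$, $X_A$ consists of the columns indexed by $A$, and $P_A$ is the orthogonal projection onto their span. We write $P_X$ for $P_{[p]}$, and $P_\lambda$ for $P_A$ when $A$ is the support of $\hat\theta_\lambda$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 3 Main results

Our first result says that, after removing a term that does not depend on $\lambda$, SURE tracks the loss along the entire path.

**Theorem 3.1.** *There is an absolute constant $c_1$ such that, for all $X,\mu,\sigma$ and $\delta\in(0,1]$, the following holds with probability at least $1-\delta$. For every $\lambda\ge0$, writing $x_\lambda=3+L(\lambda)/\sigma^2$,*
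$$
\big|\mathsf{SURE}(\lambda)-L(\lambda)-(\|\xi\|^2-n\sigma^2)\big|\le c_1\sigma^2h_\delta\sqrt{x_\lambda}\,\log x_\lambda
\qquad\text{and}\qquad d_\lambda\le c_1h_\delta x_\lambda .
$$

The sample size does not appear in these bounds. They yield an oracle inequality and a bound on the excess optimism.

**Theorem 3.2.** *There is an absolute constant $c_2$ such that, for all $X,\mu,\sigma$ and $\delta,\varepsilon\in(0,1]$, with probability at least $1-\delta$,*
$$
L(\hat\lambda)\le(1+\varepsilon)L^\star+c_2\sigma^2\Psi(h_\delta,\varepsilon).
$$
*Furthermore,*
$$
\mathbb EL(\hat\lambda)\le(1+\varepsilon)\mathbb EL^\star+c_2\sigma^2\Psi(h_1,\varepsilon),\qquad
\big|\mathbb E[L(\hat\lambda)-\mathsf{SURE}(\hat\lambda)]\big|\le\varepsilon\,\mathbb EL^\star+c_2\sigma^2\Psi(h_1,\varepsilon).
$$

Thus any guarantee for a well-chosen penalty passes to $\hat\lambda$, with its leading constant if it dominates the remainder. Here are three examples, each for $\|\mu\|\le\sigma e^p$.

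- *Soft thresholding.* Let $X=I$ and let $\mu$ be $s$-sparse, with $\log n\,(\log\log n)^2\ll s\ll n$. The minimax risk is $(2+o(1))\sigma^2s\log(n/s)$, and a suitable threshold attains it [DJHS92]. So SURE attains it too, without the modification made in [DJ95].
- *Sparse regression.* Under the restricted eigenvalue condition of [BLT18], a penalty that depends on $s$ gives the minimax rate $\sigma^2s\log(ep/s)$. SURE attains this rate once $s\ge\log p\,(\log\log p)^2$.
- *Trend filtering.* Trend filtering of order $k$ is a Lasso after polynomials are projected out. The projection changes $L$ and $\mathsf{SURE}$ only by terms free of $\lambda$. So SURE attains the minimax rate $n^{1/(2k+3)}$ of [Tib14], with no logarithmic loss.

The next theorem covers two common variants. The first does not require $\sigma$. The second has no dependence on $\|\mu\|$.

**Theorem 3.3.** *There are absolute constants $c_3,c_4>0$ such that the following hold for all $X,\mu,\sigma$ and $\delta,\varepsilon\in(0,1]$.*

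*(a) Suppose that $0<\nu\le c_3\varepsilon/h_\delta$ and $n\ge h_\delta^3/(c_3\varepsilon)^2$. Let $\tilde\lambda$ minimize $\mathsf{GCV}$ over $\Lambda=\{\lambda:d_\lambda\le\nu n\}$. With probability at least $1-2\delta$, the set $\Lambda$ contains every $\lambda$ with $c_1h_\delta x_\lambda\le\nu n$, and*
$$
L(\tilde\lambda)\le(1+\varepsilon)\inf_{\Lambda}L+c_4\sigma^2\Psi(h_\delta,\varepsilon).
$$

*(b) Let $\tilde\lambda$ minimize $\mathsf{SURE}$ over a fixed finite set $\Lambda$. With probability at least $1-\delta$,*
$$
L(\tilde\lambda)\le(1+\varepsilon)\min_\Lambda L+c_4\sigma^2\,\frac{\log(ep)\log(4|\Lambda|/\delta)}{\varepsilon}.
$$

Finally, the squared logarithm is necessary.

**Theorem 3.4.** *There is an absolute constant $c_5>0$ such that, for all large $p$, there are $n\le p$ and $X\in\mathbb R^{n\times p}$ with the following property. When $\mu=0$, so that $L^\star=0$,*
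$$
\mathbb E[L(\hat\lambda)-\mathsf{SURE}(\hat\lambda)]\ge c_5\sigma^2\log^2p
\qquad\text{and}\qquad
\mathbb EL(\hat\lambda)\ge\frac{c_5\sigma^2\log^2p}{(\log\log p)^2}.
$$

## 4 Proof of Theorem 3.1

By rescaling, we take $\sigma=1$ in all proofs. Define
$$
Z_\lambda=\langle\xi,\hat\mu_\lambda-\mu\rangle-d_\lambda .
$$
Expanding the square gives
$$
\mathsf{SURE}(\lambda)=L(\lambda)+(\|\xi\|^2-n)-2Z_\lambda, \tag{1}
$$
so the task is to bound $Z_\lambda$ for all $\lambda$ at once.

Call $(A,s)$ a *pattern* if $X_A$ has linearly independent columns and $s\in\{\pm1\}^A$. Set $a_{A,s}=X_A(X_A^\top X_A)^{-1}s$, read as $0$ when $A$ is empty. We need some standard facts about the Lasso (compare [TT12]), which are proved in Appendix A.

**Lemma 4.1.**

*(a) The support and signs of $\hat\theta_\lambda$ form a pattern $(A,s)$, and $\hat\mu_\lambda=P_Ay-\lambda a_{A,s}$.*

*(b) For fixed $\lambda,\lambda'$, both $\hat\mu_\lambda$ and $\hat\mu_\lambda-\hat\mu_{\lambda'}$ are $1$-Lipschitz functions of $y$. The Jacobian of $\hat\mu_\lambda$ is $P_\lambda$ for almost every $y$.*

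*(c) The vector $y-\hat\mu_\lambda$ is the projection of $y$ onto $\{u:\|X^\top u\|_\infty\le\lambda\}$. Likewise, $r_\lambda:=P_Xy-\hat\mu_\lambda$ is the projection of $P_Xy$ onto $\lambda K$, where $K=\{u\in\operatorname{col}(X):\|X^\top u\|_\infty\le1\}$.*

*(d) If $\lambda'<\lambda$, then $(\lambda+\lambda')\|r_\lambda-r_{\lambda'}\|^2\le(\lambda-\lambda')(\|r_\lambda\|^2-\|r_{\lambda'}\|^2)$.*

To handle fixed penalties we use an exponential counterpart of the variance formula in [BZ21]. It comes from the classical change of variables for Gaussian measure [Ram74].

**Lemma 4.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, with a Jacobian $J$ that is symmetric almost everywhere. Put $Z=\langle\xi,f(\xi)\rangle-\operatorname{tr}J(\xi)$ and $V=\|f(\xi)\|^2+\|J(\xi)\|_F^2$. Then*
$$
\mathbb E\exp(\tau Z-\tau^2V)\le1\qquad\text{for }|\tau|\le1/2. \tag{2}
$$
*For $t\ge1$, with probability at least $1-e^{-t}$, we have $|Z|\le7(\sqrt{uV}+u)$, where $u=t+\log(1+V)$.*

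**Proof.** The map $T(\xi)=\xi-\tau f(\xi)$ is Lipschitz and injective. If $\phi$ is the standard Gaussian density, the area formula gives $\int\phi(T(\xi))\,|\det(I-\tau J)|\,d\xi\le1$. Now
$$
\phi(T(\xi))=\phi(\xi)\exp\big(\tau\langle\xi,f\rangle-\tau^2\|f\|^2/2\big).
$$
The eigenvalues of $\tau J$ lie in $[-1/2,1/2]$, where $\log(1-x)\ge-x-x^2$. Hence $\det(I-\tau J)\ge\exp(-\tau\operatorname{tr}J-\tau^2\|J\|_F^2)$, which proves (2).

Apply Markov's inequality with $\tau=\pm2^{-j}$. With probability at least $1-e^{-t}$,
$$
|Z|\le2^{-j}V+2^j(t+j+1)\qquad\text{for all integers }j\ge1.
$$
Take the least $j\ge1$ with $4^j\ge V/u$. Then $2^{-j}V\le\sqrt{uV}$, $2^j\le2\max\{1,\sqrt{V/u}\}$ and $t+j+1\le3u$. ∎

Next we discretize the path. The relevant penalties may span any number of orders of magnitude, since $X$ may be badly conditioned. Nevertheless, the fit moves appreciably at only $p$ scales.

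**Lemma 4.3.** *Let $0<\eta\le1$ and $\rho,Y\ge1$. There is a set $\Lambda$, not depending on $y$, with*
$$
|\Lambda|\le Cp\,(\rho/\eta)\log(2pY/\eta)
$$
*and the following property. If $\|P_Xy\|\le Y$ and $\|r_\lambda\|\le\rho$, then $\|\hat\mu_\lambda-\hat\mu_{\lambda'}\|\le\eta$ for some $\lambda'\in\Lambda$.*

**Proof.** We may assume that $X\ne0$ and $y=P_Xy$. The set $K$ is a symmetric convex body in a space of dimension at most $p$. By John's theorem [Joh48], there is a centered ellipsoid $E$ with $E\subseteq K\subseteq\sqrt p\,E$. Let $b_1,b_2,\dots$ be the lengths of its semi-axes, and let $G=4pY/\eta^2$. Call $\{\lambda:1/G\le\lambda b_j\le G\}$ the $j$th *window*. The rest of $[0,\infty)$ consists of at most $p+1$ intervals, which we call *gaps*.

Let $\Lambda$ contain one point from each gap and, in each window, a geometric grid of ratio $1+\eta/\rho$ starting at the left endpoint. This set has the stated size.

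Suppose that $\lambda$ is in a window. Choose $\lambda'\in\Lambda$ with $\lambda'\le\lambda\le(1+\eta/\rho)\lambda'$. Lemma 4.1(d) gives $\|r_{\lambda'}\|\le\|r_\lambda\|\le\rho$, and then
$$
\|r_\lambda-r_{\lambda'}\|\le2\rho\,\frac{\lambda-\lambda'}{\lambda+\lambda'}\le\eta .
$$

Suppose instead that $\lambda$ is in a gap. Let $W$ be the span of the axes with $\lambda b_j>G$, which is the same throughout the gap. Let $w$ be the projection of $y$ onto $W$. Then $w\in\lambda K$, and every point of $\lambda K$ is within $\sqrt p/G$ of $W$. By Lemma 4.1(c), $\langle y-r_\lambda,w-r_\lambda\rangle\le0$, so
$$
\|w-r_\lambda\|^2\le\langle y-w,r_\lambda\rangle\le Y\sqrt p/G\le\eta^2/4 .
$$
Any two fits in the gap are therefore within $\eta$ of each other. ∎

Close fits could still have very different numbers of nonzero coefficients. The next lemma shows that the noise prevents this. It gives a logarithmic modulus of continuity for the span of the active columns.

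**Lemma 4.4.** *Let $h\ge\log(30p)$. With probability at least $1-e^{-h}$, the following holds for all integers $m\ge1$ and all $\lambda,\lambda'\ge0$. If $\|\hat\mu_\lambda-\hat\mu_{\lambda'}\|\le e^{-9mh}$, then*
$$
|d_\lambda-d_{\lambda'}|\le\|P_\lambda-P_{\lambda'}\|_F^2\le\frac{d_\lambda+d_{\lambda'}}{4m}+4,
$$
*and in particular $d_{\lambda'}\le2d_\lambda+6$.*

**Proof.** The first inequality follows from $\operatorname{tr}(P_\lambda P_{\lambda'})\le\min\{d_\lambda,d_{\lambda'}\}$.

For the second, fix $m$ and two patterns $(A,s)$ and $(A',s')$. Put $k=|A|+|A'|$ and $D=P_A-P_{A'}$. The matrix $D$ is symmetric, has rank at most $k\le2p$, and has eigenvalues in $[-1,1]$. Suppose that $j$ of its eigenvalues have modulus at least $e^{-h}$. Then $\|D\|_F^2\le j+1$.

Let $l=\lceil k/(4m)\rceil+1$, and suppose that $\|D\|_F^2>k/(4m)+4$. Then $j\ge l+2$. So the span of these $j$ eigenvectors contains $l$ orthonormal vectors that are orthogonal to both $a_{A,s}$ and $a_{A',s'}$. Let $U$ have these vectors as its columns. If the two patterns occur at penalties $\lambda$ and $\lambda'$, then Lemma 4.1(a) gives
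$$
U^\top(\hat\mu_\lambda-\hat\mu_{\lambda'})=U^\top Dy .
$$
The right side does not involve $\lambda$ or $\lambda'$. It is Gaussian, with covariance $U^\top D^2U\succeq e^{-2h}I_l$. Bounding its density,
$$
\mathbb P\big(\|U^\top Dy\|\le e^{-9mh}\big)\le\big(e^he^{-9mh}\big)^l\le e^{-2kh-8mh}.
$$
At most $(4p)^k\le e^{kh}$ pairs of patterns have total size $k$. Summing over pairs, $k\ge0$ and $m\ge1$ gives a failure probability of at most $e^{-h}$. ∎

We now combine these lemmas by chaining. From one level to the next, the logarithm of the net size doubles, while the variance bound from Lemma 4.4 halves. Each level therefore costs the same amount.

**Lemma 4.5.** *Let $h\ge h_1$. With probability at least $1-4e^{-h}$, every $\lambda\ge0$ with $L(\lambda)\le e^h$ satisfies*
$$
|Z_\lambda|\le C\Big(\sqrt{hL(\lambda)}+\sqrt{hd_\lambda}\,\log(3+d_\lambda/h)+h\Big). \tag{3}
$$

**Proof.** We use the tail bound $\mathbb P(\chi^2_k>2k+3t)\le e^{-t}$, which follows from [LM00, Lemma 1]. It shows that $\|P_X\xi\|^2\le2p+3h\le e^h$ with probability at least $1-e^{-h}$. On this event $\|P_Xy\|\le e^{B+h}$. Also, if $L(\lambda)\le e^h$, then $\|r_\lambda\|\le\|P_X\xi\|+\sqrt{L(\lambda)}\le e^h$.

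For $i\ge0$, let $\Lambda_i$ be the set from Lemma 4.3 with $Y=e^{B+h}$, $\rho=e^h$ and $\eta=\eta_i:=\frac12\exp(-9\cdot2^ih)$. Since $pB\le e^h$, we have $\log|\Lambda_i|\le C2^ih$. Apply Lemma 4.2 to the following functions:

- $\hat\mu_{\lambda'}-\mu$ for all $\lambda'\in\Lambda_0$, with $t=\log|\Lambda_0|+h$;
- $\hat\mu_{\lambda''}-\hat\mu_{\lambda'}$ for all $i\ge0$ and $(\lambda',\lambda'')\in\Lambda_i\times\Lambda_{i+1}$, with $t=\log(|\Lambda_i||\Lambda_{i+1}|)+h+i+1\le C2^ih$.

Each family fails with probability at most $e^{-h}$. Assume that these events and that of Lemma 4.4 all hold.

Fix $\lambda$ with $L:=L(\lambda)\le e^h$, and put $d=d_\lambda$. Choose $\lambda_i\in\Lambda_i$ with $\|\hat\mu_{\lambda_i}-\hat\mu_\lambda\|\le\eta_i$. By Lemma 4.4, $d_{\lambda_i}\le2d+6$ for every $i$.

*The first point.* At $\lambda_0$ we have $V=L(\lambda_0)+d_{\lambda_0}\le2L+2d+8\le4e^h$. Hence
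$$
|Z_{\lambda_0}|\le C\big(\sqrt{h(L+d)}+h\big).
$$

*The links.* The fits at $\lambda_i$ and $\lambda_{i+1}$ are within $2\eta_i$ of each other. By Lemma 4.4 with $m=2^i$, their difference has $V\le d2^{-i}+8$. Hence
$$
|Z_{\lambda_{i+1}}-Z_{\lambda_i}|\le C\Big(\sqrt{2^ih\,(d2^{-i}+8)}+2^ih\Big)\le C\big(\sqrt{hd}+2^ih\big).
$$

*The last step.* Let $N\ge0$ be the least integer with $4^N\ge d/h$. Lemma 4.4 with $m=2^N$ gives
$$
|Z_\lambda-Z_{\lambda_N}|\le\|P_X\xi\|\,\eta_N+|d-d_{\lambda_N}|\le d2^{-N}+7\le\sqrt{hd}+7 .
$$

Add these bounds, using the links with $i<N$. Since $N\le C\log(3+d/h)$ and $2^Nh\le h+2\sqrt{hd}$, we obtain (3). ∎

It remains to bound $d_\lambda$ in terms of the loss. For this we limit how well a sparse fit can align with the noise.

**Lemma 4.6.** *For $t\ge1$, with probability at least $1-e^{-t}$, every $\lambda\ge0$ satisfies*
$$
\langle\xi,\hat\mu_\lambda-\mu\rangle\le\sqrt{8\big(d_\lambda\log(ep)+t\big)L(\lambda)} .
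$$

**Proof.** Let $Q_A$ project onto the span of $\mu$ and the columns of $X_A$. If $|A|=k$, the chi-squared bound shows that
$$
\|Q_A\xi\|^2\le2(k+1)+3\big(k\log(ep)+t+1\big)\le8\big(k\log(ep)+t\big),
$$
except with probability $(ep)^{-k}e^{-t-1}$. These probabilities sum over $A\subseteq[p]$ to at most $e^{-t}$. When $A$ is the support of $\hat\theta_\lambda$, the vector $\hat\mu_\lambda-\mu$ lies in the range of $Q_A$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.1.** Let $h=h_\delta$. Apply Lemma 4.5 with each of $h,h+1,h+2,\dots$, and Lemma 4.6 with $t=h$. The total failure probability is at most $8e^{-h}\le\delta$. Fix $\lambda$, and drop it from the notation.

**Case 1 ($L\le e^h$).** Since $d=\langle\xi,\hat\mu-\mu\rangle-Z$, we have
$$
d\le\sqrt{8(d+1)hL}+C\Big(\sqrt{hL}+\sqrt{hd}\log(3+d/h)+h\Big)\le\frac d2+Ch(L+1).
$$
The last step uses the AM–GM inequality and the fact that $\sqrt w\log(3+w)=o(w)$ as $w\to\infty$, applied to $w=d/h$. Thus $d\le Chx$. Substituting this into (3) gives $|Z|\le Ch\sqrt x\log x$.

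**Case 2 ($L>e^h$).** Here $d\le p\le L$ and $\log(3+d)\le h$. Inequality (3) holds with $h$ replaced by some $h'\le1+\log L$. This gives $|Z|\le Ch\sqrt{L\log L}\le Ch\sqrt x\log x$.

In both cases the theorem follows from (1). ∎

## 5 Proofs of Theorems 3.2 and 3.3

We convert Theorem 3.1 into a multiplicative bound with the following inequality.

**Lemma 5.1.** *For $x\ge1$ and $a,b>0$, we have $b\sqrt x\log x\le ax+C(b^2/a)\log^2(2+b/a)$.*

**Proof.** Let $w=b/a$. We may assume that $w\sqrt x\log x>x$. Since $\log x\le4x^{1/4}$, this forces $x<(4w)^4$. Therefore $w\sqrt x\log x-x\le w^2(\log x)^2/4\le Cw^2\log^2(2+w)$. ∎

**Proof of Theorem 3.2.** Let $H$ be the least $h\ge h_1$ such that $2|Z_\lambda|\le c_1h\sqrt{x_\lambda}\log x_\lambda$ for all $\lambda$. By Theorem 3.1,
$$
\mathbb P(H>h_1+t)\le e^{-t}\qquad\text{for }t\ge0. \tag{4}
$$
Lemma 5.1 with $a=\varepsilon/3$ gives, for all $\lambda$,
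$$
2|Z_\lambda|\le\tfrac\varepsilon3L(\lambda)+C\Psi(H,\varepsilon). \tag{5}
$$
By (1), the inequality $\mathsf{SURE}(\hat\lambda)\le\mathsf{SURE}(\lambda)$ then implies
$$
(1-\tfrac\varepsilon3)L(\hat\lambda)\le(1+\tfrac\varepsilon3)L(\lambda)+C\Psi(H,\varepsilon).
$$
Hence $L(\hat\lambda)\le(1+\varepsilon)L^\star+C\Psi(H,\varepsilon)$. By (4), $H\le h_\delta$ with probability at least $1-\delta$, and $\mathbb E\Psi(H,\varepsilon)\le C\Psi(h_1,\varepsilon)$. This proves the first two claims.

For the third, (1) gives $\mathbb E[L(\hat\lambda)-\mathsf{SURE}(\hat\lambda)]=2\mathbb EZ_{\hat\lambda}$. Now apply (5) at $\hat\lambda$, followed by the bound on $\mathbb EL(\hat\lambda)$. ∎

**Proof of Theorem 3.3.** (a) Let $h=h_\delta$ and take $c_3\le1$. By [LM00, Lemma 1] and the assumption on $n$, with probability at least $1-\delta$,
$$
\big|\|\xi\|^2/n-1\big|\le2\sqrt{h/n}+2h/n\le4c_3\varepsilon/h.
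$$
Assume this event and that of Theorem 3.1. The claim about $\Lambda$ is then immediate.

For $\lambda\in\Lambda$, we have $(1-d/n)^{-2}=1+2d/n+O(d^2/n^2)$ and $\|y-\hat\mu\|^2=\|\xi\|^2+L-2Z-2d$. Multiplying these,
$$
\mathsf{GCV}=\|\xi\|^2+L-2Z+2d\Big(\frac{\|\xi\|^2}n-1\Big)+O\big(\nu(d+L+|Z|)\big).
$$
Since $d\le c_1hx$, it follows that $|\mathsf{GCV}-\|\xi\|^2-L|\le C|Z|+Cc_3\varepsilon x$. For small enough $c_3$, Theorem 3.1 and Lemma 5.1 bound this by $\varepsilon L/3+C\Psi(h,\varepsilon)$. The comparison following (5) now applies to $\tilde\lambda$.

(b) Put $\ell=\log(ep)$, $t=\log(4|\Lambda|/\delta)$ and $\tau=c\varepsilon/\ell$, with $c$ small. Apply (2) and Markov's inequality with the three parameters $-1/2$ and $\pm\tau$. With probability at least $1-\delta$, the conclusion of Lemma 4.6 holds and every $\lambda\in\Lambda$ satisfies
$$
-Z\le(L+d)/2+2t,\qquad |Z|\le\tau(L+d)+t/\tau .
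$$
The first inequality and Lemma 4.6 give $d\le C(\ell L+t)$. The second then gives $2|Z|\le\varepsilon L/3+C\ell t/\varepsilon$. We conclude as before. ∎

## 6 Proof of Theorem 3.4

Take $\mu=0$. For soft thresholding, the convex set in Lemma 4.1(c) is a cube, and a degree of freedom can cost as little as order $1/\log p$ in loss. We will round the cube where two of its facets meet, using fine polygons. Degrees of freedom remain cheap, but their number now fluctuates rapidly with $\lambda$, and SURE exploits these fluctuations.

Let $q=\lfloor p^{1/7}\rfloor$. All limits are as $q\to\infty$. Let $g$ be a standard Gaussian variable and define $\kappa$ by $\mathbb P(|g|>\kappa)=1/q$, so that $\kappa^2\sim2\log q$. For a small constant $c_0$, put
$$
M=\lfloor c_0\kappa^6\rfloor,\qquad n=Mq,\qquad\gamma=q^{-4},\qquad\lambda_j=\kappa+jq^{-2}\quad(j\in[q]).
$$

**Definition 6.1.** Split the $n$ coordinates into $M$ blocks of size $q$. Independently for each block, do the following.

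- Cut the real line into *arcs*, which are intervals of length $q^{-2}$, using a uniformly random offset.
- In each arc, take the points of an independent, uniformly shifted copy of $\gamma\mathbb Z$. Let $\mathcal A$ be the set of all these points that lie in $[0.2,0.8]$.
- For each pair $a<a'$ of coordinates in the block and each $\alpha\in\mathcal A$, give $X$ the column
$$
\frac{(\cos\alpha)\,e_a+(\sin\alpha)\,e_{a'}}{\cos\alpha+\sin\alpha+\kappa^{-2}},
$$
where $e_a$ is a standard basis vector.

This creates at most $Mq^6\le p$ columns. Set the remaining columns to zero.

The design is random and independent of $y$. We fix a realization at the end. First we check that the risk at each $\lambda_j$ is small.

**Lemma 6.2.** *For every realization of $X$ and every $j$, we have $\mathbb E[\mathsf{SURE}(\lambda_j)\mid X]\le2M/\kappa^2$.*

**Proof.** The cube $[-\kappa,\kappa]^n$ lies in $\{u:\|X^\top u\|_\infty\le\lambda_j\}$. By Lemma 4.1(c), $L(\lambda_j)\le\sum_a(|y_a|-\kappa)_+^2$. Since $\mathbb P(|g|>\kappa+x)\le e^{-\kappa x}/q$, this sum has mean at most $2n/(q\kappa^2)$. By Stein's identity and Lemma 4.1(b), $\mathsf{SURE}(\lambda_j)$ and $L(\lambda_j)$ have the same mean. ∎

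Write $u_\alpha=(\cos\alpha,\sin\alpha)$. Call a block *good* if both of the following hold.

- Exactly two of its coordinates, $a<a'$, exceed $\kappa$ in absolute value, and they satisfy $\kappa(y_a-\kappa)\in[2,2.1]$ and $\kappa(y_{a'}-\kappa)\in[1,1.1]$.
- Writing $z_j=(y_a-\lambda_j,\,y_{a'}-\lambda_j)=R_ju_{\varphi_j}$ in polar form, every $\varphi_j$ is more than $2\gamma$ from the endpoints of the arcs.

Since $q\,\mathbb P(g>\kappa+x/\kappa)\to e^{-x}/2$, the probability of the first condition tends to a positive constant. Given the first condition, the second fails with probability at most $q\cdot4\gamma q^2=4/q$. So the number $G$ of good blocks is at least $cM$ with probability tending to one.

Let $\mathcal F$ be generated by $y$, the offsets of the arcs, and the lattice shifts in the blocks that are not good. The Lasso separates across blocks, and we can solve it exactly in a good one.

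**Lemma 6.3.** *For large $q$, there are variables $U_{bj}$ and $\beta_{bj}$, indexed by good blocks $b$ and $j\in[q]$, with the following properties.*

- *Given $\mathcal F$, the $U_{bj}$ are independent and uniform on $[0,1]$. The $\beta_{bj}$ are $\mathcal F$-measurable and lie in $[0.4,0.5]$.*
- *Almost surely, block $b$ contributes $2-\mathbf 1\{U_{bj}<\beta_{bj}\}$ to $d_{\lambda_j}$.*
- *Its contribution to $\|y-\hat\mu_{\lambda_j}\|^2$ is within $C\gamma$ of an $\mathcal F$-measurable quantity.*

**Proof.** Fix a good block and $j$, and put $\rho=\lambda_j/\kappa^2$. For large $q$, we have $\varphi_j\in[0.4,0.6]$ and $\rho/R_j\in[0.42,0.45]$.

The angle of $(y_a-\lambda,y_{a'}-\lambda)$ has derivative at most $-c\kappa$ for $\lambda\in[\lambda_1,\lambda_q]$. Hence $\varphi_1,\dots,\varphi_q$ lie in distinct arcs. Let $\alpha$ be the point of $\mathcal A$ nearest to $\varphi_j$, and set $U_{bj}=2|\varphi_j-\alpha|/\gamma$. Different arcs have independent shifts, so these variables have the stated law. The neighbors of $\alpha$ in $\mathcal A$ are $\alpha\pm\gamma$.

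Let $w$ be the projection of $z_j$ onto the planar region
$$
\{w:\langle w,u_{\alpha'}\rangle\le\rho\text{ for all }\alpha'\in\mathcal A\}.
$$
The edge of this region with normal $u_\alpha$ is centered at $\rho u_\alpha$ and has half-length $\rho\tan(\gamma/2)$. So $w$ is in the interior of this edge exactly when $R_j|\sin(\varphi_j-\alpha)|<\rho\tan(\gamma/2)$. Equivalently,
$$
U_{bj}<\beta_{bj}:=\frac2\gamma\arcsin\Big(\frac{\rho}{R_j}\tan\frac\gamma2\Big)=(1+o(1))\frac{\rho}{R_j}.
$$
In that case $z_j-w$ is a positive multiple of $u_\alpha$. If $U_{bj}>\beta_{bj}$, then $w$ is an endpoint of the edge, and $z_j-w$ is a combination, with positive weights, of $u_\alpha$ and one of $u_{\alpha\pm\gamma}$.

We claim that the fit in this block is $z_j-w$ on the coordinates $(a,a')$ and zero elsewhere. The corresponding residual is $(\lambda_j,\lambda_j)+w$ on $(a,a')$, and at most $\kappa$ in absolute value elsewhere.

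- A column of the pair $(a,a')$ has inner product in $[0,\lambda_j]$ with this residual. The inner product equals $\lambda_j$ for the one or two columns identified above.
- A column of any other pair involves at most one of $a,a'$. Both coordinates of $w$ lie in $[0,\rho]$, so the inner product is at most $\lambda_j$ in absolute value.

These are the optimality conditions, which proves the claim.

The solution uses one column in the first case. It uses two in the second, where the fit is not parallel to any single column. This proves the second property. The third follows from $\|w-\rho u_{\varphi_j}\|\le C\rho\gamma$ and $\lambda_j\rho\le2$. ∎

**Proof of Theorem 3.4.** Write $S_j=\mathsf{SURE}(\lambda_j)$. By Lemma 6.3,
$$
S_j=\mathbb E[S_j\mid\mathcal F]-2\sum_{b\text{ good}}\big(\mathbf 1\{U_{bj}<\beta_{bj}\}-\beta_{bj}\big)+O(M\gamma). \tag{6}
$$
Let $I_{bj}=\mathbf 1\{U_{bj}<0.4\}$. Let $J$ maximize $\sum_bI_{bj}$ over $j$, with ties broken uniformly at random. Given $\mathcal F$, the index $J$ is uniform on $[q]$.

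Given $\mathcal F$ and all the $I_{bj}$, the $b$th summand in (6) has mean $(1-\beta_{bj})(I_{bj}-0.4)/0.6$. Let $\Gamma(G)\ge0$ be the expected maximum of $q$ independent centered $\operatorname{Bin}(G,0.4)$ variables. By symmetry, $\mathbb E[I_{bJ}-0.4\mid\mathcal F,J]=\Gamma(G)/G$ for every good $b$. Combining these facts with $\beta_{bj}\le0.5$ and Lemma 6.2,
$$
\mathbb ES_J\le2M/\kappa^2-\mathbb E\,\Gamma(G)+o(1).
$$

Suppose that $G\ge cM$, so that $G/\log q\to\infty$. By Stirling's formula, a centered $\operatorname{Bin}(G,0.4)$ variable exceeds $c\sqrt{G\log q}$ with probability at least $q^{-1/2}$. The maximum of $q$ copies therefore exceeds this level with probability tending to one. Its negative part has mean at most $\sqrt G$. So $\Gamma(G)\ge c\sqrt{G\log q}$, and
$$
\mathbb E\,\mathsf{SURE}(\hat\lambda)\le\mathbb ES_J\le\big(2c_0-c\sqrt{c_0}\big)\kappa^4+o(1),
$$
where $c$ does not depend on $c_0$. For a small enough $c_0$, the right side is at most a negative constant times $\log^2p$. Fix a realization of $X$ for which the same bound holds. Since $L\ge0$, the first claim follows.

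For the second claim, recall $H$ from Section 5, and note that $B=1$. For any $a\ge1$, the first claim, Lemma 5.1 and (4) give
$$
c\log^2p\le2\,\mathbb EZ_{\hat\lambda}\le a\big(3+\mathbb EL(\hat\lambda)\big)+\frac{C\log^2p\,(\log\log p)^2}{a}.
$$
Take $a$ to be a large constant times $(\log\log p)^2$, and rearrange. ∎

## 7 Discussion

For every design, minimizing SURE selects a nearly optimal Lasso fit whenever the best loss is large compared with $\sigma^2\log^2p$, up to iterated logarithms. For some designs it fails below that level.

Our upper and lower bounds differ by powers of $\log\log p$. We also do not know whether the doubly logarithmic dependence on $\|\mu\|/\sigma$ is needed when the whole path is searched. The design in Theorem 3.4 has nearly parallel columns, and the remainder may be as small as $\sigma^2\log p$ for well-conditioned designs.

Our results concern in-sample loss and Gaussian noise. They also rely on there being only $p^{O(d)}$ patterns of size $d$. Total variation denoising of images has many more, so it is a natural next case to study.

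## A Proof of Lemma 4.1

A vector $\theta$ is a solution exactly when $X^\top(y-X\theta)=\lambda z$ for some subgradient $z$ of $\|\cdot\|_1$ at $\theta$. Subgradients $z,z'$ at $\theta,\theta'$ satisfy $\langle z-z',\theta-\theta'\rangle\ge0$.

**(a)** Let $A$ be the support of $\hat\theta_\lambda$. Suppose that $Xw=0$ for some nonzero $w$ supported on $A$. The objective at $\hat\theta_\lambda+tw$ is affine in $t$ until a coordinate reaches zero. It is minimal at $t=0$, so it is constant on that range. Moving to an endpoint of the range gives a sparser solution, which is a contradiction. Hence $X_A$ has independent columns. The optimality condition then gives
$$
(\hat\theta_\lambda)_A=(X_A^\top X_A)^{-1}(X_A^\top y-\lambda s). \tag{7}
$$
Multiplying by $X_A$ proves (a).

**(b)** Let $\Delta$ be the difference between the fits for responses $y$ and $y'$ at the same penalty. Monotonicity of subgradients gives $\langle y-y'-\Delta,\Delta\rangle\ge0$. Equivalently, $\|\Delta-(y-y')/2\|\le\|y-y'\|/2$. So the fit is unique, and $\hat\mu_\lambda-y/2$ is $\frac12$-Lipschitz. Both Lipschitz claims follow.

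Now fix $\lambda$. By (7), the set of $y$ for which some solution has pattern $(A,s)$ is defined by linear inequalities. It is therefore convex, and its boundary has measure zero. There are finitely many patterns, so almost every $y$ is interior to each such set that contains it. Near such a $y$, the fit is $P_Ay-\lambda a_{A,s}$, which has Jacobian $P_A$.

**(c)** The residual satisfies $\|X^\top(y-\hat\mu_\lambda)\|_\infty\le\lambda$. If $\|X^\top u\|_\infty\le\lambda$, then
$$
\langle\hat\mu_\lambda,\,u-(y-\hat\mu_\lambda)\rangle=\langle\hat\theta_\lambda,X^\top u\rangle-\lambda\|\hat\theta_\lambda\|_1\le0 .
$$
This characterizes the projection. The same calculation applies to $r_\lambda$ inside $\operatorname{col}(X)$.

**(d)** Write $r=r_\lambda$ and $r'=r_{\lambda'}$, with corresponding subgradients $z$ and $z'$. Since $r'-r=X(\hat\theta_\lambda-\hat\theta_{\lambda'})$,
$$
\langle\lambda'r-\lambda r',\,r'-r\rangle=\lambda\lambda'\langle z-z',\hat\theta_\lambda-\hat\theta_{\lambda'}\rangle\ge0 .
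$$
Twice the left side equals $(\lambda-\lambda')(\|r\|^2-\|r'\|^2)-(\lambda+\lambda')\|r-r'\|^2$. ∎

Finally, we check that the criteria attain their minima. Any convergent sequence of penalties has a subsequence with a common pattern. By (7), the solutions along this subsequence converge to a solution at the limiting penalty, whose support is no larger. So $\hat\mu_\lambda$ is continuous in $\lambda$, and $d_\lambda$ is lower semicontinuous. Both are constant for $\lambda\ge\|X^\top y\|_\infty$. Hence $\mathsf{SURE}$ attains its minimum on $[0,\infty)$, and $\mathsf{GCV}$ attains its minimum on the closed set in Theorem 3.3(a).
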